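# The Limits of Minima Stability in Shallow Univariate ReLU Networks: A View from Fractional Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Mulayoff, Michaeli and Soudry showed that if an interpolating minimum of a shallow univariate ReLU network is stable in the first moment for linearized SGD, then a weighted $L_1$ norm of the predictor's second derivative is at most $1/\eta$, where $\eta$ is the step size. We determine how far this stability assumption can be weakened, for the quadratic loss and twice differentiable interpolating minima. Call a minimum $p$-stable if actual SGD, started at distance $\varepsilon$, escapes with probability $O(\varepsilon^p)$. For inputs in $[-1,1]$ and $p\ge 1/2$, we prove the smoothness bound up to an absolute constant, for every width and batch size. This holds even though, for $p<1$, such minima can be arbitrarily sharp. For $p<1/2$ we construct counterexamples. More precisely, for fixed $p<1/2$ and $\eta\in(0,2)$, the bound holds up to a constant on all datasets of $n$ inputs in $[-1,1]$ if and only if the batch size is at least of order $n^{(1-2p)/(1-p)}$. For unrestricted inputs and a fixed batch size, it fails in the worst case by a factor of exact order $n^{1/p-2}$.

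## 1 Introduction

An over-parameterized network can fit its training set in many ways, so its test performance depends on which fit the optimizer selects. One selection mechanism is dynamical stability: at a given step size, some minima retain the iterates and others expel them. This mechanism is attractive to study because it does not require following the optimizer from initialization.

Mulayoff, Michaeli and Soudry [1] turned it into a statement about the learned function. They proved that at a twice differentiable, linearly stable interpolating minimum of a shallow univariate ReLU network,
$$\|f''\|_g:=\int_{\mathbb R}|f''(x)|\,g(x)\,\mathrm dx\le \frac1\eta-\frac12, \tag{1}$$
where $g$ is an explicit weight determined by the inputs. Their proof, like its later extensions [2–4], goes through the flatness condition $\lambda_{\max}(\nabla^2\mathcal L)\le 2/\eta$.

For stochastic gradient descent (SGD), this condition follows from requiring that the *expected* distance of the linearized iterates from the minimum stay bounded. However, expectations can be dominated by rare sequences of batches, and SGD can converge to minima that fail this test [9, 10]. It is therefore unclear whether (1) describes SGD or only a particular definition of stability.

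Here we grade minima by an exponent $p\in(0,1]$, requiring that SGD started at distance $\varepsilon$ escape with probability $O(\varepsilon^p)$. With $n$ inputs in $[-1,1]$ and batch size $B$, the decisive quantity turns out to be
$$\Gamma=\frac1B\Big(\frac nB\Big)^{\frac1p-2}. \tag{2}$$
Our key result (Theorems 1 and 2) is that, for fixed $p$ and $\eta\in(0,2)$, inequality (1) holds up to a constant at all twice differentiable interpolating minima with exponent $p$ **if and only if $\Gamma$ stays bounded**. For $B\asymp n^\beta$, this is the condition
$$p\ \ge\ \frac{1-\beta}{2-\beta}. \tag{3}$$
Thus, at a fixed batch size, flatness is lost as soon as $p<1$, whereas smoothness persists down to $p=1/2$, inclusive, and no further.

## 2 Minima stability below the first moment

This section applies to any model $f_\theta$, $\theta\in\mathbb R^d$, trained with the loss $\mathcal L(\theta)=\frac1{2n}\sum_{j}r_j(\theta)^2$, where $r_j(\theta)=f_\theta(x_j)-y_j$. We call $\theta^*$ a *smooth minimum* if $r(\theta^*)=0$ and $r$ is infinitely differentiable near $\theta^*$. SGD iterates
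$$\theta_{t+1}=\theta_t-\frac\eta B\sum_{j\in S_t}r_j(\theta_t)\nabla r_j(\theta_t),$$
where the $S_t$ are independent uniform $B$-element subsets of $[n]$. Set
$$\phi_j=\sqrt\eta\,\nabla r_j(\theta^*),\qquad \omega_j=\|\phi_j\|^2,\qquad H_S=\frac1B\sum_{j\in S}\phi_j\phi_j^T,\qquad A_S=I-H_S .$$
After $t$ steps, the linearized dynamics has multiplied the initial deviation by $M_t=A_{S_{t-1}}\cdots A_{S_0}$. We write $\langle\cdot\rangle$ for the average over $j\in[n]$. All matrix norms are operator norms.

**Definition 1** ($p$-stability). *Let $p\in(0,1]$ and let $\theta^*$ be a smooth minimum.*

- *It is $p$-stable if for every $\delta>0$ we have $\mathbb P(\sup_t\|\theta_t-\theta^*\|>\delta)=O(\|\theta_0-\theta^*\|^p)$ as $\theta_0\to\theta^*$.*
- *It is linearly $p$-stable if $\limsup_t(\mathbb E\|M_t\|^p)^{1/t}\le1$.*

The constant in $O(\cdot)$ may depend on everything except $\theta_0$. Both requirements become weaker as $p$ decreases. A minimum that is linearly stable in the sense of [1, Definition 1] has $\sup_t\mathbb E\|M_t\|<\infty$, so it is linearly $1$-stable.

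### 2.1 Actual dynamics

The next two lemmas connect the two notions (see proofs in Appendices I and II).

**Lemma 1** (Linearization). *Every $p$-stable minimum is linearly $p$-stable.*

**Lemma 2** (Sufficient condition for stability). *Let $\theta^*$ be a smooth minimum, let $J$ be the Jacobian of $r$ there, and let $V=\operatorname{span}\{\phi_j\}$. Suppose that $r(\theta)\in\operatorname{range}J$ for all $\theta$ near $\theta^*$, and that $\mathbb E\|M_T|_V\|^p<1$ for some $T$. Then $\theta^*$ is $p$-stable. Moreover, for small $\delta$, almost every trajectory that stays within distance $\delta$ of $\theta^*$ converges to a global minimum.*

We prove our upper bounds under linear $p$-stability, and our examples are $p$-stable. By Lemma 1, the results of Sec. 3 therefore hold for both notions.

### 2.2 Linearized dynamics

For $p<1$ we need substitutes for the flatness condition. We use the following two (see proof in Appendix III).

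**Lemma 3** (Necessary conditions for stability). *Let $\theta^*$ be linearly $p$-stable. Let $\mu_1\ge\dots\ge\mu_d\ge0$ be the eigenvalues of $H_S$, and let $N_S=\max\{1,\mu_1\}$. Then*
$$\mathbb E\big[N_S^{\,p-1}H_S\big]\preceq 2I, \tag{4}$$
$$\mathbb E\sum_{i=1}^d\big(|1-\mu_i|^p-1\big)\le0. \tag{5}$$

Condition (4) says that the Hessian is flat once sharp batches are discounted. At $p=1$ it is the flatness condition of [1]. Condition (5) limits the total expansion over all directions. We need it to reach the endpoint $p=1/2$.

## 3 The limits of the implicit bias

We now consider networks
$$f(x)=\sum_{i=1}^k a_i\,\sigma(w_ix+b_i)+b_0,\qquad \sigma(x)=\max\{x,0\},$$
with all $3k+1$ parameters trained on $n$ distinct inputs. From here on, a *minimum* is a zero-loss point at which no pre-activation vanishes at a training input. Such a minimum is smooth. The weight of [1] is $g=\min\{g^+,g^-\}$, which can be written using
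$$g^\pm(x)=\mathbb E\big[\sigma(\pm(X-x))\big]\cdot\big\|\mathbb E\big[(1,X)\,\mathbf 1\{\pm(X-x)>0\}\big]\big\|, \tag{6}$$
where $X$ is a uniformly chosen training input. As in [1], $f''$ is a sum of Dirac masses.

**Theorem 1** (Smoothness without flatness). *Let the inputs lie in $[-1,1]$, and let $f$ be implemented by a linearly $p$-stable minimum. Then, for every $n,k,B$ and $\eta$,*
$$\|f''\|_g\le\frac{C}{\eta}\quad\text{if } p\ge\tfrac12,\qquad\qquad \|f''\|_g\le\frac{C_p(1+\Gamma)}{\eta}\quad\text{if } p<\tfrac12 .$$
*Here $C$ is an absolute constant and $C_p$ depends only on $p$.*

The next result shows that growth with $\Gamma$ is unavoidable, already for a single neuron.

**Theorem 2** (Stable solutions that are not smooth). *Fix $p\in(0,1)$ and $\eta\in(0,2)$. There are $c,n_0>0$, depending only on $p$ and $\eta$, such that the following hold whenever $n/B\ge n_0$.*

*(a) Some dataset of $n$ inputs in $[-1,1]$ has a $p$-stable minimum with $k=1$ and*
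$$\eta\|f''\|_g\ge c\sqrt\Gamma,\qquad \eta\,\lambda_{\max}(\nabla^2\mathcal L)\ge c\,(n/B)^{1/p-1}.$$

*(b) Some dataset of $n$ inputs in $\mathbb R$ has a $p$-stable minimum with $k=1$ and $\eta\|f''\|_g\ge c\,\Gamma$.*

*In each example, SGD started at distance $\varepsilon$ from the minimum converges to an implementation of the same $f$ with probability $1-O(\varepsilon^p)$.*

Part (a) also shows that, for $p<1$, Theorem 1 cannot be obtained from a constant bound on $\eta\lambda_{\max}$ at the minimum. Together, the two theorems locate the threshold.

**Corollary 1** (Critical batch size). *Fix $p\in(0,\frac12)$, $\eta\in(0,2)$ and a sequence of batch sizes $B_n$. The supremum of $\|f''\|_g$ over datasets of $n$ inputs in $[-1,1]$ and their $p$-stable minima is bounded in $n$ if and only if $B_n=\Omega\big(n^{(1-2p)/(1-p)}\big)$.*

Indeed, this condition says exactly that $\Gamma$ is bounded. If instead $\Gamma\to\infty$ along a subsequence, then $n/B_n\to\infty$ along it, and Theorem 2(a) applies.

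For small batches we can drop the assumption on the inputs and give explicit constants.

**Theorem 3** (Unrestricted inputs). *Let $f$ be implemented by a linearly $p$-stable minimum. If $p\le\frac12$, then*
$$1+2\|f''\|_g\le (2B)^{1/p}\,n^{1/p-2}/\eta. \tag{7}$$
*If $B=1$ and $p\ge(2+\sqrt2)/4\approx0.854$, then (1) holds with its original constants.*

For example, single-sample SGD satisfies $\|f''\|_g\le 2/\eta-1/2$ at every $\frac12$-stable minimum. For fixed $B$, $p$ and $\eta\in(0,2)$, Theorem 2(b) shows that the power of $n$ in (7) is optimal.

Below the threshold, a bias toward smoothness remains once the outermost inputs are trimmed away.

**Proposition 1** (Interior smoothness). *Let $-1\le x_1<\dots<x_n\le1$ and $1\le m\le n/2$. For any $p\in(0,1]$ and any $B$, a linearly $p$-stable minimum satisfies*
$$\int_{x_m}^{x_{n+1-m}}|f''(x)|\min\{x-x_m,\;x_{n+1-m}-x\}\,\mathrm dx\le\frac{C_p}{\eta}\Big(\frac nm\Big)^{1/p}.$$

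## 4 Proof outlines

The arguments below are complete given Lemmas 1–3 and 5, which are proved in the appendices. The constants $C$ and $C_p$ may change from line to line.

### 4.1 Upper bounds

We start from a calculation in [1, Appendix VI]. It is used there to bound $\lambda_{\max}$ from below, but it involves only the mean gradient.

**Lemma 4.** *At any minimum, $\eta\,(1+2\|f''\|_g)\le\|\langle\phi\rangle\|^2\le\langle\sqrt\omega\rangle^2$.*

*Proof.* Consider a neuron with $w_i\neq0$ and knot $\tau_i=-b_i/w_i$, and let $\pm$ be the sign of $w_i$. Its contribution to $\|\langle\phi\rangle\|^2/\eta$ is
$$a_i^2\big\|\mathbb E[(1,X)\mathbf 1\{\pm(X-\tau_i)>0\}]\big\|^2+w_i^2\big(\mathbb E\,\sigma(\pm(X-\tau_i))\big)^2\ \ge\ 2|a_iw_i|\,g(\tau_i).$$
The output bias contributes $1$, and $|f''|\le\sum_i|a_iw_i|\delta_{\tau_i}$. The second inequality is the triangle inequality. ∎

So $\|f''\|_g$ is controlled by a *half* moment of $\omega$, which is the source of the exponent $1/2$. We estimate this moment using (4) and the monotonicity of ReLU features (see proof in Appendix IV).

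**Lemma 5** (Gradient tails). *Let the inputs lie in $[-1,1]$ and let the minimum be linearly $p$-stable. For $s>0$, let $\pi(s)$ be the fraction of samples with $s\le\omega_j<2s$. Then*
$$\pi(s)\le C_p\big(s^{-1}+B^{p-1}s^{-p}\big). \tag{8}$$

*Proof of Theorem 1.* By Lemma 4, it suffices to bound $\langle\sqrt\omega\rangle$. All sums over $s$ run over $1,2,4,\dots$

**The case $p<1/2$.** If $\pi(s)>0$ then $\pi(s)\ge1/n$. Since $n\le B(n/B)^{1/p}$, inequality (8) then forces $s\le s_*:=C_pB(n/B)^{1/p}$. Hence
$$\langle\sqrt\omega\rangle\le1+\sum_{s\le s_*}\sqrt{2s}\,\pi(s)\le C_p\big(1+B^{p-1}s_*^{1/2-p}\big)\le C_p(1+\sqrt\Gamma).$$

**The case $p\ge1/2$.** We may assume $p=1/2$. The sum above now has a term that is logarithmic in $n$, so we treat the largest gradients with (5) instead.

By (8), there is an absolute constant $K\ge1$ such that $Q=\{j:\omega_j\ge KB\}$ satisfies $|Q|B/n\le1/2$. Inequality (8) also gives $\pi(s)\le C/s$ for $s<KB$. Therefore
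$$\langle\sqrt\omega\,\mathbf 1_{Q^c}\rangle\le C,\qquad\langle\min\{\omega,B\}\rangle\le C(1+\log B)\le C\sqrt B. \tag{9}$$

For every $\mu\ge0$ we have $|1-\mu|^{1/2}-1\ge\sqrt\mu\,\mathbf 1\{\mu\ge1\}-2\min\{\mu,1\}$. Thus (5) gives
$$\mathbb E\big[\sqrt{\mu_1}\,\mathbf 1\{\mu_1\ge1\}\big]\le2\,\mathbb E\sum_i\min\{\mu_i,1\}\le2\,\mathbb E\sum_{j\in S}\min\{\omega_j/B,1\}=2\langle\min\{\omega,B\}\rangle. \tag{10}$$
To see the middle step, suppose $h$ members of $S$ have $\omega_j>B$. Their terms in $H_S$ have total rank at most $h$. By Weyl's inequalities, $\sum_{i>h}\mu_i$ is at most the trace of the remaining terms.

For each $j\in Q$, a union bound gives
$$\mathbb P(S\cap Q=\{j\})\ge\frac Bn\Big(1-\frac{|Q|B}n\Big)\ge\frac B{2n}.$$
These events are disjoint, and on the $j$th one $\mu_1\ge\omega_j/B\ge1$. So the left side of (10) is at least $\frac12\sqrt B\,\langle\sqrt\omega\,\mathbf 1_Q\rangle$. Combining this with (9) yields $\langle\sqrt\omega\rangle\le C$. ∎

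*Proof of Theorem 3.* At most $B$ eigenvalues of $H_S$ are nonzero, and $\mu^p\le|1-\mu|^p+1$. Hence (5) gives $\mathbb E\sum_i\mu_i^p\le2B$. By subadditivity and concavity,
$$\sum_i\mu_i^p\ge(\operatorname{tr}H_S)^p\ge\frac1B\sum_{j\in S}\omega_j^p .$$
Thus $\langle\omega^p\rangle\le2B$, and $\max_j\omega_j\le(2Bn)^{1/p}$. For $p\le1/2$, we obtain (7) from Lemma 4 and $\langle\sqrt\omega\rangle\le\langle\omega^p\rangle\max_j\omega_j^{1/2-p}$.

For the second claim we may take $p=(2+\sqrt2)/4$. Let $q(y)=(\sqrt{1+y}-1)/y^p$ for $y>0$. Then
$$\frac{y\,q'(y)}{q(y)}=\frac12+\frac1{2\sqrt{1+y}}-p,$$
which is decreasing and vanishes at $y=1$. So $q\le\sqrt2-1$, and hence $\sqrt\omega\le1+(\sqrt2-1)|1-\omega|^p$ for all $\omega\ge0$. For $B=1$, condition (5) reads $\langle|1-\omega|^p\rangle\le1$. Therefore $\langle\sqrt\omega\rangle\le\sqrt2$, and Lemma 4 gives (1). ∎

*Proof of Proposition 1.* By (8), for $s\ge1$ at most $C_pns^{-p}$ samples have $\omega_j\ge s$. Choose $s$ of order $(n/m)^{1/p}$ so that this number is less than $m$. Then there are $j\le m$ and $l\ge n+1-m$ with $\omega_j,\omega_l<s$.

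Take a neuron with knot $\tau_i\in[x_m,x_{n+1-m}]$. If $w_i>0$, its contribution to $\omega_l/\eta$ is at least
$$a_i^2+w_i^2(x_l-\tau_i)^2\ge2|a_iw_i|(x_{n+1-m}-\tau_i).$$
If $w_i<0$, it likewise contributes at least $2|a_iw_i|(\tau_i-x_m)$ to $\omega_j/\eta$. Summing over neurons bounds the integral by $s/\eta$. ∎

### 4.2 Lower bounds

The construction has one sample with a very large gradient. The other samples contract every direction that this sample can expand.

*Proof of Theorem 2.* **Data and network.** Fix $\alpha>0$ with $\eta(1+65\alpha^2)<2$. Assume $n\ge16B$, and let $R>5$ be chosen below. Place distinct numbers $u_1,\dots,u_{n-1}$ in three groups, contained in
$$[-R,-R/2],\qquad[1,2],\qquad[4,5],$$
with at least $n/4$ numbers in each group. Set $u_n=R$.

Let $\chi=R$ for part (a) and $\chi=1$ for part (b). The inputs are $x_j=u_j/\chi$. The network has $a_1=\alpha$, $w_1=\alpha\chi$ and zero biases, so $f(x)=\alpha^2\chi\,\sigma(x)$. The labels are $y_j=f(x_j)$.

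The space $V$ is three-dimensional. In a suitable orthonormal basis,
$$\phi_j=\sqrt\eta\,(1,0,0)\ \text{ if }u_j<0,\qquad\phi_j=\sqrt\eta\,(1,\alpha,\alpha\xi_j)\ \text{ if }u_j>0,$$
where $\xi_j=u_j\sqrt{1+\chi^{-2}}$. Thus $\xi_j\in[1,3]$ in the second group, $\xi_j\in[4,8]$ in the third, and $\eta\alpha^2R^2\le\omega_n\le2R^2$.

Near this minimum, the residual is constant on the first group and affine in $x_j$ on the other samples. Such vectors form a three-dimensional space. It contains $\operatorname{range}J$, and hence equals it. This is the first hypothesis of Lemma 2.

**Contraction, uniformly in $B$.** Let $K_1,K_2,K_3\subset\mathbb R^3$ be the compact sets of gradient vectors just described for the three groups, with $\xi$ ranging over the full intervals $[1,3]$ and $[4,8]$. Any three vectors, one from each set, are linearly independent. Define
$$\mathcal K_i=\operatorname{conv}\{\phi\phi^T:\phi\in K_i\},\qquad\mathcal K=\operatorname{conv}(\mathcal K_1\cup\mathcal K_2\cup\mathcal K_3),\qquad\mathcal C_i=\tfrac18\mathcal K_i+\tfrac78\mathcal K .$$
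Every $H\in\mathcal K$ satisfies $0\preceq H\prec2I$, so $\|(I-H)z\|<\|z\|$ unless $Hz=0$.

Let $H_i\in\mathcal C_i$, and suppose $(I-H_3)(I-H_2)(I-H_1)$ preserves the norm of $z$. Then $H_1z=H_2z=H_3z=0$. So $z$ is orthogonal to a vector from each $K_i$, and $z=0$. By compactness, all these products have norm at most some $\rho<1$ that depends only on $\eta$.

Call a batch *$i$-good* if it omits sample $n$ and at least $1/8$ of its members belong to group $i$. For such a batch, $H_S|_V\in\mathcal C_i$. The fraction of a batch that belongs to group $i$ has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. A batch is therefore $i$-good with probability at least $1/8-B/n\ge1/16$.

**Stability.** We have $\|A_S\|^p\le Z_S:=1+(2R^2/B)^p\,\mathbf 1\{n\in S\}$. Choose
$$R^2=\tfrac B2\,(\gamma n/B)^{1/p},$$
so that $\mathbb EZ_S=1+\gamma$. If three successive batches are 1-, 2- and 3-good, then their $Z_S$ all equal $1$ and their product has norm at most $\rho$ on $V$. Hence
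$$\mathbb E\|M_3|_V\|^p\le(1+\gamma)^3-16^{-3}(1-\rho^p).$$
This is less than $1$ for a small $\gamma=\gamma(p,\eta)>0$. Taking $n_0\ge16$ large ensures $R>5$. Lemma 2 now gives $p$-stability and convergence. Every nearby global minimum implements the same $f$, because the data determine both of its affine pieces.

**Size of the norm.** Note that $(R/n)^2=\frac12\gamma^{1/p}\,\Gamma$ and $\|f''\|_g=\alpha^2\chi\,g(0)$.

In part (a), formula (6) gives $g^+(0)\ge\frac1n\cdot\frac12$ and $g^-(0)\ge\frac18\cdot\frac14\ge\frac1{2n}$. So $\|f''\|_g\ge\alpha^2R/(2n)$. Also,
$$\eta\lambda_{\max}(\nabla^2\mathcal L)\ge\omega_n/n\ge c\,(n/B)^{1/p-1}.$$

In part (b), formula (6) gives $g^\pm(0)\ge(\mathbb E\,\sigma(\pm X))^2\ge(R/n)^2$. So $\|f''\|_g\ge\alpha^2(R/n)^2$. ∎

## 5 Related work

The function-space view of stability was introduced in [1]. Nacson et al. [2] extended it to multivariate inputs. Qiao et al. [3] removed the interpolation assumption and derived generalization rates, and Liang et al. [4] showed how such rates deteriorate with the input dimension. These works all use the flatness condition. In contrast, Theorem 1 covers minima that violate it by an unbounded factor.

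Another line of work studies stronger notions of stability. Wu et al. [5] considered the second moment, Ma and Ying [6] considered higher moments, and Mulayoff and Michaeli [8] found the exact mean-square threshold. Wu and Su [7] proved $\operatorname{tr}\nabla^2\mathcal L\le2/\eta$ for mean-square stable single-sample SGD. Our condition (5) gives that conclusion already at $p=1$, and it remains informative for all $p\in(0,1)$.

Closest to our notion of stability is the work of Chemnitz and Engel [9]. For $B=1$, and under regularity assumptions, they show that the sign of a Lyapunov exponent decides which minima SGD can reach. Lemmas 1 and 2 are $p$th moment versions of their instability and stability results. The use of a homogeneous eigenfunction in Lemma 1 follows their method, which goes back to Baxendale and Stroock [13]. Our construction of that eigenfunction is modeled on extremal norms for switched systems [14].

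Ziyin et al. [10] gave examples in which SGD converges to local maxima or prefers sharper minima. Fractional moments of SGD's matrix products also appear in the study of heavy tails [12]. Mulayoff and Stich [11] showed that a single batch can make nonlinear SGD diverge in expectation, which is a further reason to work with escape probabilities. To our knowledge, earlier work does not identify the moment at which a function-space bias is lost.

## 6 Conclusion

We determined how much stability the bound of [1] requires at twice differentiable interpolating minima. For inputs in $[-1,1]$, a half moment suffices at every batch size, and a smaller exponent $p$ suffices exactly when the batch size is at least of order $n^{(1-2p)/(1-p)}$.

These are worst-case statements over datasets, and our examples have highly non-uniform inputs. Two quantitative questions remain open. For bounded inputs below the threshold, we place the worst violation only between $\sqrt\Gamma$ and $\Gamma$. For unrestricted inputs, we determine its order in $n$ but not in $B$.

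## References

[1] R. Mulayoff, T. Michaeli, D. Soudry. The implicit bias of minima stability: A view from function space. NeurIPS, 2021.

[2] M. S. Nacson, R. Mulayoff, G. Ongie, T. Michaeli, D. Soudry. The implicit bias of minima stability in multivariate shallow ReLU networks. ICLR, 2023.

[3] D. Qiao, K. Zhang, E. Singh, D. Soudry, Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks: Generalization by large step sizes. NeurIPS, 2024.

[4] T. Liang, D. Qiao, Y.-X. Wang, R. Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality: The neural shattering phenomenon. NeurIPS, 2025.

[5] L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. NeurIPS, 2018.

[6] C. Ma, L. Ying. On linear stability of SGD and input-smoothness of neural networks. NeurIPS, 2021.

[7] L. Wu, W. J. Su. The implicit regularization of dynamical stability in stochastic gradient descent. ICML, 2023.

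[8] R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. COLT, 2024.

[9] D. Chemnitz, M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209.

[10] L. Ziyin, B. Li, J. B. Simon, M. Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774.

[11] R. Mulayoff, S. U. Stich. On the stability of nonlinear dynamics in GD and SGD: Beyond quadratic potentials. arXiv:2602.14789.

[12] M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. ICML, 2021.

[13] P. Baxendale, D. Stroock. Large deviations and stochastic flows of diffeomorphisms. Probab. Theory Related Fields 80, 1988.

[14] N. Barabanov. Lyapunov indicator of discrete inclusions I. Autom. Remote Control 49, 1988.

[15] H. Araki. On an inequality of Lieb and Thirring. Lett. Math. Phys. 19, 1990.

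# Supplementary Material

## I Proof of Lemma 1

Assume that $\theta^*$ is not linearly $p$-stable. For a function $u$ on $\mathbb R^d$, let $Pu(z)=\mathbb E\,u(A_Sz)$. Put $u_t(z)=\mathbb E\|M_tz\|^p$, so that $Pu_t=u_{t+1}$. Each $u_t$ is nonnegative, even, homogeneous of degree $p$ and subadditive. Any function with these properties satisfies $|u(z)-u(z')|\le u(z-z')$.

The matrices $A_S$ are symmetric. Hence $\mathbb R^d$ is an orthogonal sum of minimal nonzero subspaces $U_1,U_2,\dots$ that are invariant under all of them. By submultiplicativity, the limit $\kappa_i=\lim_t(\mathbb E\|M_t|_{U_i}\|^p)^{1/t}$ exists, and $\mathbb E\|M_t|_{U_i}\|^p\ge\kappa_i^t$. By assumption, some $\kappa_i$ exceeds $1$.

**An eigenfunction on each growing block.** Fix $i$ with $\kappa_i>1$. For $\lambda>\kappa_i$, define $h^\lambda=\sum_{t\ge0}\lambda^{-t}u_t$ on $U_i$. Then $Ph^\lambda=\lambda(h^\lambda-u_0)$. For an orthonormal basis $\{e_l\}$ of $U_i$, we have $\sum_lu_t(e_l)\ge\kappa_i^t$. So the maximum $m_\lambda$ of $h^\lambda$ on the unit sphere tends to infinity as $\lambda\downarrow\kappa_i$.

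The functions $h^\lambda/m_\lambda$ are $p$-Hölder with constant $1$. By Arzelà–Ascoli, a subsequence converges to a nonzero function $h_i$ with $Ph_i=\kappa_ih_i$, which inherits the properties of $u_t$ listed above. Its zero set is a proper subspace of $U_i$. This subspace is invariant, because every batch has positive probability. By minimality it is $\{0\}$, so $h_i(z)\ge c\|z\|^p$ on $U_i$.

**A function that grows in expectation.** Choose $\varrho>1$ smaller than every $\kappa_i$ that exceeds $1$. On the sum $U_0$ of the remaining blocks, let $h_0=\sum_t\varrho^{-t}u_t$. Writing $z^i$ for the component of $z$ in $U_i$, set
$$\Psi(z)=\sum_{\kappa_i>1}h_i(z^i)-h_0(z^0).$$
Then $\Psi$ is $p$-Hölder, and
$$P\Psi(z)-\varrho\Psi(z)=\sum_{\kappa_i>1}(\kappa_i-\varrho)h_i(z^i)+\varrho\|z^0\|^p\ge c\|z\|^p .$$

**Escape.** Let $z_t=\theta_t-\theta^*$. Near the minimum, $z_{t+1}=A_{S_t}z_t+O(\|z_t\|^2)$, and the error term changes $\Psi$ by $O(\|z_t\|^{2p})$. So, for small $\delta$,
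$$\mathbb E[\Psi(z_{t+1})\mid z_t]\ge\varrho\,\Psi(z_t)\qquad\text{whenever }\|z_t\|\le\delta.$$
Let $\tau$ be the first time at which $\|z_t\|>\delta$. Then $\varrho^{-(t\wedge\tau)}\Psi(z_{t\wedge\tau})$ is a bounded submartingale.

Start from $z_0=\varepsilon v$, where $v$ is a unit vector in a growing block. Each step before $\tau$ multiplies the norm by at most a constant, so $\tau\ge\tau_\varepsilon$ for deterministic times $\tau_\varepsilon\to\infty$ as $\varepsilon\to0$. Letting $t\to\infty$ gives
$$\varepsilon^p\Psi(v)\le C\varrho^{-\tau_\varepsilon}\,\mathbb P(\tau<\infty).$$
Since $\Psi(v)>0$, we get $\mathbb P(\tau<\infty)/\varepsilon^p\to\infty$. So $\theta^*$ is not $p$-stable. ∎

## II Proof of Lemma 2

It suffices to treat small $\delta$. Let $\tau$ be the first time at which $\|\theta_t-\theta^*\|>\delta$. Let $\zeta_t=J^+r(\theta_t)\in V$, where $J^+$ is the pseudoinverse.

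For $t<\tau$, the range assumption gives $r(\theta_t)=J\zeta_t$. Hence
$$\theta_{t+1}-\theta_t=-H_{S_t}\zeta_t+O(\delta\|\zeta_t\|).$$
Since $J^+J$ is the orthogonal projection onto $V$, expanding $r$ to first order gives
$$\zeta_{t+1}=A_{S_t}\zeta_t+O(\delta\|\zeta_t\|).$$

Put $\hat\zeta_t=\zeta_t\mathbf 1\{t<\tau\}$. Iterating $T$ times yields $\|\hat\zeta_{t+T}\|\le(\|M'|_V\|+C\delta)\|\hat\zeta_t\|$, where $M'$ is a copy of $M_T$ independent of $\hat\zeta_t$. For small $\delta$, we have $\mathbb E(\|M'|_V\|+C\delta)^p<1$. Therefore
$$\sum_t\mathbb E\|\hat\zeta_t\|^p\le C\|\theta_0-\theta^*\|^p .$$
As $p\le1$, the path length $\ell=\sum_{t<\tau}\|\theta_{t+1}-\theta_t\|$ satisfies $\mathbb E\ell^p\le C\|\theta_0-\theta^*\|^p$.

If $\|\theta_0-\theta^*\|\le\delta/2$, escape requires $\ell>\delta/2$, so Markov's inequality gives $p$-stability. On $\{\tau=\infty\}$, almost surely $\ell<\infty$ and $\zeta_t\to0$. The iterates then converge to a point of zero loss. ∎

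## III Proof of Lemma 3

**Proof of (4).** Let $\bar A=\mathbb E[N_S^{p-1}A_S]$. Since $\|A_S\|\le N_S$, we have $\|M_t\|\le\prod_{s<t}N_{S_s}$. By independence, and because $p\le1$,
$$\|\bar A^t\|\le\mathbb E\Big[\|M_t\|\prod_{s<t}N_{S_s}^{p-1}\Big]\le\mathbb E\|M_t\|^p .$$
The matrix $\bar A$ is symmetric, so linear $p$-stability gives $\|\bar A\|\le1$. Hence
$$\mathbb E[N_S^{p-1}H_S]=\mathbb E[N_S^{p-1}]\,I-\bar A\preceq2I.$$

**Proof of (5).** We use the Araki–Lieb–Thirring inequality [15]: for positive semidefinite matrices $Y,Z$ and $0<q\le1$,
$$\operatorname{tr}(Y^qZ^qY^q)\le\operatorname{tr}\big[(YZY)^q\big].$$
Write $|M|=(M^TM)^{1/2}$. Taking $Y=|M'|$, $Z=MM^T$ and $q=p/2$ gives, for any square matrices $M,M'$,
$$\operatorname{tr}|M'M|^p\ge\operatorname{tr}\big(|M'|^p\,|M^T|^p\big).$$

Apply this to two independent copies of $M_t$. The factors of $M_t$ are symmetric and i.i.d., so $M_t^T$ has the same law as $M_t$. With $W_t=\mathbb E|M_t|^p$, we obtain
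$$\tfrac1d\operatorname{tr}W_{2t}\ge\tfrac1d\operatorname{tr}(W_t^2)\ge\big(\tfrac1d\operatorname{tr}W_t\big)^2 .$$
Thus, whenever $t$ is a power of $2$,
$$\mathbb E\|M_t\|^p\ge\tfrac1d\operatorname{tr}W_t\ge\big(\tfrac1d\operatorname{tr}W_1\big)^t.$$
Linear $p$-stability forces $\operatorname{tr}W_1\le d$, which is (5). ∎

## IV Proof of Lemma 5

**Step 1: Monotone features.** Let $I_{ij}\in\{0,1\}$ indicate that neuron $i$ is active at $x_j$. The three coordinates of $\phi_j$ that belong to this neuron are
$$\sqrt\eta\,\big(a_ix_jI_{ij},\ a_iI_{ij},\ \sigma(w_ix_j+b_i)\big).$$
Let $\psi_j^+$ list the pairs $\sqrt\eta\,(|a_i|I_{ij},\sigma(w_ix_j+b_i))$ over neurons with $w_i\ge0$, together with the output-bias coordinate $\sqrt\eta$. Let $\psi_j^-$ list these pairs over neurons with $w_i<0$. All entries are nonnegative. Those of $\psi_j^+$ are nondecreasing in $x_j$, and those of $\psi_j^-$ are nonincreasing.

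For weights $c_j\ge0$, let $G=\sum_jc_j\phi_j\phi_j^T$ and $G^\pm=\sum_jc_j\psi_j^\pm(\psi_j^\pm)^T$. Then
$$\max\{\|G^+\|,\|G^-\|\}\le\|G\|\le2\|G^+\|+2\|G^-\|. \tag{S1}$$
The left inequality holds because, up to signs of coordinates, $G^\pm$ are principal submatrices of $G$. For the right one, the norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Since $x_j^2\le1$, the two blocks formed from the coordinates $a_ix_jI_{ij}$ are dominated by those formed from $a_iI_{ij}$.

We claim that if $\omega_j\ge s$ for all $j$ in a set $Q$, then
$$\Big\|\sum_{j\in Q}\phi_j\phi_j^T\Big\|\ge\frac{|Q|\,s}8. \tag{S2}$$
By (S1) applied to single samples, there is a sign, say $+$, such that at least half of $Q$ has $\|\psi_j^+\|^2\ge s/4$. Let $j_0$ be the leftmost of these samples, and put $v=\psi^+_{j_0}/\|\psi_{j_0}^+\|$. By monotonicity, $(v^T\psi_j^+)^2\ge s/4$ for each of them, which proves (S2). For the sign $-$, use the rightmost sample.

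**Step 2: Tails in terms of the median sharpness.** Let $\nu=\min\{t:\mathbb P(N_S\le t)\ge\frac12\}$. Note that $\nu\ge1$.

Given $j\in S$, the set $S\setminus\{j\}$ is a uniform $(B-1)$-element subset of $[n]\setminus\{j\}$. Such a set can be obtained from an unconditioned batch by deleting $j$ if it is present, and a random member otherwise. Hence, given $j\in S$, we have $N_S\le\nu+\omega_j/B$ with probability at least $1/2$.

Since $\mathbb E[N_S^{p-1}H_S]=\frac1n\sum_j\mathbb E[N_S^{p-1}\mid j\in S]\,\phi_j\phi_j^T$, condition (4) gives
$$\Big\|\frac1n\sum_j(\nu+\omega_j/B)^{p-1}\phi_j\phi_j^T\Big\|\le4. \tag{S3}$$
Keep only the samples with $s\le\omega_j<2s$, and apply (S2). This yields
$$\pi(s)\le\frac{32}s\,(\nu+2s/B)^{1-p}. \tag{S4}$$
It remains to prove $\nu\le C_p$, since (S4) then implies (8).

**Step 3: The median sharpness is bounded.** Let $L=\{j:\omega_j<\nu B\}$. Summing (S4) over $s=2^m\nu B$, $m\ge0$, gives
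$$\mathbb P(S\not\subseteq L)\le\frac Bn|L^c|\le\frac{96}{1-2^{-p}}\,\nu^{-p}.$$
If the right side exceeds $1/4$, then $\nu\le C_p$ and we are done. Assume that it is at most $1/4$. By (S3),
$$\Big\|\frac1n\sum_{j\in L}\phi_j\phi_j^T\Big\|\le8\nu^{1-p}. \tag{S5}$$

List $L$ from right to left as $j_1,j_2,\dots$, and put $Y_m=|S\cap\{j_1,\dots,j_m\}|/m$. By exchangeability, $Y_m$ is a reverse martingale with mean $B/n$. Doob's maximal inequality shows that, with probability at least $7/8$, we have $Y_m\le8B/n$ for all $m$.

For a vector $v$ with nonnegative entries, $(v^T\psi^+_{j_m})^2$ is nonincreasing in $m$. On the event above, summation by parts therefore gives
$$\frac1B\sum_{j\in S\cap L}(v^T\psi_j^+)^2\le\frac8n\sum_{j\in L}(v^T\psi_j^+)^2\le64\,\nu^{1-p}\|v\|^2,$$
where the last step uses (S1) and (S5). The norm of a positive semidefinite matrix with nonnegative entries is attained on such a vector $v$. The same argument, with the order reversed, applies to $\psi^-$.

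With probability at least $1-\frac14-\frac18-\frac18=\frac12$, both estimates hold and $S\subseteq L$. In that case, (S1) gives $N_S\le256\,\nu^{1-p}$. By the definition of $\nu$, it follows that $\nu\le256\,\nu^{1-p}$, that is, $\nu\le256^{1/p}$. ∎
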